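\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{When Does a Phase-Quantized Receiver Approach the Shannon Capacity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the complex additive white Gaussian noise (AWGN) channel whose output is ideally low-pass filtered, sampled at $L$ times the Nyquist rate, and reduced to one of $M$ equal phase sectors. We determine when its information capacity approaches the unquantized capacity $\log(1+\rho)$. At every signal-to-noise ratio $\rho>0$, it does so as $M\to\infty$ if and only if $L\geq 2$, and as $L\to\infty$ if and only if $M\geq 7$. No finite pair $(M,L)$ attains it. For $L\geq2$, the loss of Gaussian signaling is at most an absolute constant times $\min\{\rho,\rho^{1/4}\}M^{-1/2}$. For $1\leq L\leq 2$, the capacity equals $\frac{L}{2}\log(1+\min\{\rho,M^2\})$ to within an absolute constant. In the two lossless limits, the outage probability under quasi-static Rayleigh fading, with the channel known only at the receiver, also tends to that of an unquantized receiver.
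\end{abstract}

\section{Introduction}

The power drawn by analog-to-digital converters (ADCs) has motivated much work on receivers that keep only a few bits of each sample \cite{SDM}. Phase quantizers are attractive for this purpose because they can be built from comparators and need no gain control \cite{SM}. Bernardo, Zhu, and Evans \cite{BZE,BZE2} analyzed the AWGN channel with $b$-bit phase-quantized output and concluded that a rotated $2^b$-phase shift keying (PSK) input is optimal. Their receiver takes one sample per symbol. At that sampling rate, even an exact phase detector loses half of the capacity at high signal-to-noise ratio (SNR). They also noted that Nyquist sampling may be suboptimal. This leaves open whether the loss comes from discarding the amplitude or from the sampling rate.

Oversampling is known to help 1-bit receivers. Gilbert \cite{Gilbert} and Shamai \cite{Shamai} showed this for noiseless channels. Koch and Lapidoth \cite{KL} proved that doubling the sampling rate raises the low-SNR efficiency from $2/\pi$ to at least about $0.747$. Achievable rates at higher SNR were studied in \cite{BDF,DZZ}, and the zero-crossing rate was compared with the Nyquist rate in \cite{BDF}. A separate line of work concerns exact measurements. Hayes, Lim, and Oppenheim \cite{HLO} showed that a generic finite sequence is determined up to scale by its Fourier phase, and Logan \cite{Logan} proved a similar statement for the zero crossings of certain bandpass signals. Robust phase-only recovery is known for measurement matrices with independent Gaussian entries \cite{JF}. For receivers that keep only the exact magnitude of the noisy waveform, Mecozzi and Shtaif \cite{MS} bounded the capacity loss by one bit per degree of freedom. These results do not determine what a phase quantizer of finite resolution can achieve. That requires stability uniformly in the block length, and a converse that covers every input.

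We answer this question for a receiver with an ideal low-pass filter, $M$ equal sectors, and oversampling factor $L\geq1$. Capacity is defined through mutual information, as in \cite{BZE,KL}. Theorem~\ref{thm:main} shows that there are two thresholds, neither of which depends on the SNR $\rho$. Refining the quantizer recovers the full capacity $\log(1+\rho)$ exactly when $L\geq2$. Increasing the sampling rate recovers it exactly when $M\geq7$. Thus, with fast sampling, three bits of phase are enough and two bits are not. In both lossless limits, ordinary Gaussian signaling suffices. Theorem~\ref{thm:gap} gives the capacity to within an absolute constant for all $M$, all $\rho$, and $1\leq L\leq2$. Theorem~\ref{thm:outage} returns to the fading problem of \cite{BZE}.

Our achievability proof starts from the device behind \cite{HLO,Logan}: if two waveforms have the same phase, then one times the conjugate of the other is real. We make this quantitative by bounding the small singular values of a random Sylvester operator. The converse rests on a general result for Gaussian channels whose quantization cells are convex polyhedra. The proofs do not use the results of \cite{BZE,BZE2}.

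\section{System Model}

Time is normalized so that the Nyquist rate is one, and logarithms are natural. The letter $K$ denotes a positive absolute constant that may change from line to line. Let $s_\beta(t)=\sin(\pi\beta t)/(\pi t)$.

The input $X$ is a finite-energy complex waveform with spectrum in $[-\frac12,\frac12]$. The filtered noise $N$ is an independent circular Gaussian process with covariance function $s_1$. The channel gain is absorbed into $X$. The receiver observes $Y=(Y_0,\dots,Y_{m-1})$, where
\begin{equation}\label{eq:channel}
 Y_k=\mathcal{Q}_M\big(Z(k/L)\big),\qquad Z=X+N .
\end{equation}
Here $L\geq1$ is real, $M\geq2$ is an integer, and $\mathcal{Q}_M(z)=y$ when $2\pi y/M\leq\angle z<2\pi(y+1)/M$. A $b$-bit quantizer has $M=2^b$. We call the $M$ half-lines that bound the sectors the \emph{rays}. With $T=m/L$, the capacity in nats per Nyquist interval is
\begin{equation}
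 C_{M,L}(\rho)=\limsup_{m\to\infty}\frac1T\sup\Big\{I(X;Y):\ \E\int_\R|X(t)|^2dt\leq\rho T\Big\}.
\end{equation}
For $0<\beta\leq1$ and complex white noise $dW$, the input
\[
 X_\beta(t)=\sqrt{\rho/\beta}\int_0^T s_\beta(t-u)\,dW(u)
\]
is admissible. We refer to $X_1$ as \emph{Gaussian signaling} and write
\[
 I_{M,L}(\rho)=\liminf_{m\to\infty}\frac1T I(X_1;Y)\leq C_{M,L}(\rho).
\]

It is easier to work with periodic signals. For odd $n\geq5$, let $\cV_n$ be the space of functions
\[
 v(t)=\frac1{\sqrt n}\sum_{|k|<n/2}v_ke^{j2\pi kt/n},\qquad \|v\|^2=\int_0^n|v|^2dt=\sum_k|v_k|^2 .
\]
Note that $\|v'\|\leq\pi\|v\|$. A random element of $\cV_n$ is \emph{standard} if its coefficients are independent $\mathcal{CN}(0,1)$. The \emph{$(n,m)$ channel} has input $X\in\cV_n$, standard noise $N$, and outputs $Y_k=\mathcal{Q}_M(Z(t_k))$, where $Z=X+N$ and $t_k=kn/m$. Up to their boundaries, the subsets of $\cV_n$ on which $Y$ is constant are convex polyhedra. We call them \emph{cells}.

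\begin{lemma}\label{lem:periodic}
Fix $M$, $L$, and $\rho$, and let $m\to\infty$.
\begin{itemize}
\item[(i)] Let $n$ be the smallest odd integer with $n\geq T+\sqrt T$. For every admissible input of \eqref{eq:channel}, the $(n,m)$ channel has an input with $\E\|X\|^2\leq\rho n$ and the same mutual information up to $o(T)$, uniformly over inputs.
\item[(ii)] Let $n$ be the largest odd integer with $n\leq T$, and let $n'\leq n$ be odd with $n'/T\to\beta>0$. Up to $o(T)$, $I(X_\beta;Y)$ equals the mutual information of the $(n,m)$ channel whose input coefficients are independent $\mathcal{CN}(0,\rho n/n')$ for $|k|<n'/2$ and zero otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
The projection of $L^2[0,T]$ onto its $n$ lowest harmonics has kernel $\mathsf{d}_n(t-u)$, where
\[
 \mathsf{d}_n(x)=\frac{\sin(\pi nx/T)}{T\sin(\pi x/T)} .
\]
Rescaling time identifies its range with $\cV_n$. For $\tau=t/T$, define
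\[
 e_t(u)=\mathsf{d}_n(t-u)\mathbf 1_{[0,T]}(u)-s_{n/T}(t-u)
 =\frac1T\sin\frac{\pi n(t-u)}{T}\;w_\tau\Big(\frac{t-u}{T}\Big),
\]
where $w_\tau(x)=\mathbf 1_{[\tau-1,\tau]}(x)/\sin(\pi x)-1/(\pi x)$.

Fix $\gamma>0$ and let $\tau\in[\gamma,1-\gamma]$. The $L^2$ norm and total variation of $w_\tau$ are bounded in terms of $\gamma$. Hence $\int e_t^2=O(1/T)$ for every $n$, and $|\widehat w_\tau(f)|=O(1/|f|)$. In case (i), the sine shifts the spectrum by $\pm n/(2T)$, which lies at least $1/(2\sqrt T)$ outside the band. So $\int_{-1/2}^{1/2}|\widehat e_t|^2=O(T^{-3/2})$ in that case.

In case (i), take the periodic input $\int_0^T\mathsf{d}_n(t-u)X(u)\,du$. It meets the power constraint because it is a projection. Since $s_{n/T}*X=X$, it differs from $X(t)$ by $\int e_tX$, which has mean square $O(T^{-1/2})$. In case (ii), take $\sqrt{\rho T/n'}\int_0^T\mathsf{d}_{n'}(t-u)\,dW(u)$. In both cases, write $N(t)=\int_\R s_1(t-u)\,dW_0(u)$ and take the periodic noise $\sqrt{T/n}\int_0^T\mathsf{d}_n(t-u)\,dW_0(u)$. Because $\int(s_\beta-s_{\beta'})^2=|\beta-\beta'|$, the two received signals differ by $o(1)$ in mean square, uniformly for $\tau\in[\gamma,1-\gamma]$.

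Conditioning on the input shows that $Z(t)$ is within $\epsilon$ of a ray with probability at most $2M\epsilon$. Since $\gamma$ and $\epsilon$ are arbitrary, the two output vectors $Y$ and $Y^{\rm p}$ differ in an expected fraction $o(1)$ of their entries. Fano's inequality, applied to each entry, gives $H(Y|Y^{\rm p})+H(Y^{\rm p}|Y)=o(T)$. Thus they carry the same information up to $o(T)$ about $X$ in case (i), and about $W$ in case (ii). Each output depends on $X$ or $W$ only through its own channel input, which proves the lemma.
\end{proof}

In particular, $C_{M,L}(\rho)\leq\log(1+\rho)$.

\section{Achievable Rates of the Oversampled Phase-Quantized AWGN Channel}

We first bound the rate loss by a single scalar, which measures how far apart in phase two waveforms with the same output can be. We then show that this scalar is small in each of the two limits.

\subsection{Stability of phase-only observations}

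Let $G$ be standard in $\cV_n$, and let $\Pi$ be the orthogonal projection onto $\CC G$. For $v\in\cV_n$, put $F_v=\im(v\overline G)$. This function lies in the space $\mathcal{F}_n$ of real trigonometric polynomials of period $n$ and degree at most $n-1$. The space $\mathcal F_n$ has dimension $2n-1$, and we give it the norm of $L^2[0,n]$. The next lemma shows that the map $v\mapsto F_v$ has few small singular values.

\begin{lemma}\label{lem:inverse}
Almost surely, there is a real-linear map $J:\mathcal F_n\to(\CC G)^\perp$, depending on $G$, such that $JF_v=v-\Pi v$ for all $v\in\cV_n$. Its singular values satisfy
\[
 \E\sum_i\sigma_i(J)^{2/3}\leq Kn .
\]
\end{lemma}

\begin{proof}
With $z=e^{j2\pi t/n}$, identify $G$ and $v$ with the polynomials $p=z^{(n-1)/2}G$ and $q=z^{(n-1)/2}v$, keeping the same norms. Write $p^*(z)=z^{n-1}\overline{p(1/\bar z)}$. For $F\in\mathcal F_n$, let $P_F$ be the polynomial $2jz^{n-1}F$. Then
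\[
 qp^*-pq^*=P_{F_v}.
\]
Almost surely, $p$ has $n-1$ simple nonzero roots and none of them is a root of $p^*$. In particular, none lies on the unit circle. At a root $\zeta$ we have $q(\zeta)=P_{F_v}(\zeta)/p^*(\zeta)$. The partial fraction expansion of $q/p$ therefore gives
\[
 q\in\CC p+\sum_\zeta J_\zeta F_v,\qquad
 J_\zeta F=\frac{P_F(\zeta)}{p'(\zeta)p^*(\zeta)}\cdot\frac{p(z)}{z-\zeta}.
\]
Take $J=(I-\Pi)\sum_\zeta J_\zeta$. Each $J_\zeta$ has real rank at most two. Let $a_\zeta$ be its operator norm. The functional $\sum_i\sigma_i(\cdot)^{2/3}$ is subadditive \cite{McCarthy}, so it suffices to prove $\E\sum_\zeta a_\zeta^{2/3}\leq Kn$.

The substitution $(p,\zeta)\mapsto(p^*,1/\bar\zeta)$ multiplies the quantities $|P_F(\zeta)|$, $\|p/(z-\zeta)\|$, $|p'(\zeta)|$, and $|p^*(\zeta)|$ by $|\zeta|^{2-2n}$, $|\zeta|$, $|\zeta|^{3-n}$, and $|\zeta|^{1-n}$, respectively. Hence it multiplies $a_\zeta$ by $1/|\zeta|$. Since $p^*$ has the same law as $p$, the weighted Kac--Rice formula \cite[Ch.~6]{AW} gives
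\begin{equation}\label{eq:KR}
 \E\sum_\zeta a_\zeta^{2/3}\leq
 2\int_{|\zeta|<1}\frac{\E_\zeta\big[a_\zeta^{2/3}|p'(\zeta)|^2\big]}{\pi\,\E|p(\zeta)|^2}\,\frac{d^2\zeta}{|\zeta|},
\end{equation}
where $\E_\zeta$ denotes expectation given $p(\zeta)=0$.

Put $s=|\zeta|$, $y=n(1-s)$, and $\ell=n/\max\{1,y\}$. The sum $S=\sum_{k=0}^{n-1}s^{2k}$ lies between $\ell/K$ and $\ell$. The coefficients of $p$ have variance $1/n$, and conditioning does not increase Gaussian variances. Together with the Cauchy--Schwarz inequality, this gives
\[
 \E|p(\zeta)|^2=\frac Sn,\qquad
 \E_\zeta|p'(\zeta)|^2\leq\frac{K\ell^3}{n},\qquad
 |P_F(\zeta)|^2\leq\frac{8S}{n}\|F\|^2 .
\]
For $|z|=1$, we have $\E_\zeta|p(z)|^2\leq\min\{1,\E|p(z)-p(\zeta)|^2\}\leq\min\{1,n^2|z-\zeta|^2\}$. Dividing by $|z-\zeta|^2$ and integrating over the circle yields
\[
 \E_\zeta\|p/(z-\zeta)\|^2\leq Kn\ell .
\]
Finally, $\overline{p^*(\zeta)}$ and $p(\zeta)$ are jointly circular Gaussian, each with variance $S/n$. Their correlation coefficient has modulus $ns^{n-1}/S$, and
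\[
 \frac{S}{ns^{n-1}}=\frac1n\sum_{k=0}^{n-1}\cosh\big((2k-n+1)\log s\big)\geq1+\frac{y^2}8 .
\]
Hence $\E_\zeta|p^*(\zeta)|^2\geq\ell\min\{1,y\}^2/(Kn)$.

Apply H\"older's inequality, with exponents $4$, $4$, and $2$, to the product
\[
 \|p/(z-\zeta)\|^{2/3}\cdot|p'(\zeta)|^{4/3}\cdot|p^*(\zeta)|^{-2/3}.
\]
Positive moments of Gaussian norms are controlled by their second moments, and a circular Gaussian variable has a finite moment of order $-4/3$. The first fraction in \eqref{eq:KR} is therefore at most
\[
 K\,\frac n\ell\Big(\frac\ell n\Big)^{1/3}(n\ell)^{1/3}\Big(\frac{\ell^3}n\Big)^{2/3}\Big(\frac{\ell\min\{1,y\}^2}{n}\Big)^{-1/3}
 =\frac{Kn^2}{\max\{1,y\}^{4/3}\min\{1,y\}^{2/3}} .
\]
This is integrable over $0<y<\infty$. After the angular integration, $d^2\zeta/|\zeta|$ becomes $2\pi\,dy/n$, so \eqref{eq:KR} is at most $Kn$.
\end{proof}

\begin{lemma}\label{lem:logdet}
Let $G$ be standard in $\cV_n\cong\R^{2n}$, and let $Y$ be any finite-valued random variable. Let $\Sigma_Y$ be twice the conditional covariance matrix of $G$, and let $\widetilde G$ be a conditionally independent copy of $G$ given $Y$. Suppose that $\Delta>0$ satisfies
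\begin{equation}\label{eq:Delta}
 \frac1n\E\big\|\im(\widetilde G\,\overline G)\big\|^2\leq\Delta .
\end{equation}
Then, for every $\rho>0$,
\[
 \frac1{2n}\E\log\det(I+\rho\Sigma_Y)\leq\Psi(\rho\Delta)+\frac{\rho+\log(1+n)}n,
\]
where $\Psi(x)=Kx^{1/4}$ for $x\leq1$ and $\Psi(x)=K+\log x$ for $x\geq1$.
\end{lemma}

\begin{proof}
For $\lambda>0$, set $A=(I+\lambda JJ^{\mathsf T}+n\Pi)^{-1}$. The orthogonal decomposition $v=JF_v+\Pi v$ gives
\[
 v^{\mathsf T}Av\leq\|F_v\|^2/\lambda+\|v\|^2/n .
\]
The matrix $A$ depends only on $G$, so conditional independence yields
\[
 \tfrac12\E\tr(A\Sigma_Y)\leq\E\,\widetilde G^{\mathsf T}A\widetilde G\leq n\Delta/\lambda+1 .
\]
Apply $\log x\leq x-1$ to the eigenvalues of $A(I+\rho\Sigma_Y)$ and use $\tr A\leq2n$. We obtain
\[
 \log\det(I+\rho\Sigma_Y)\leq\rho\tr(A\Sigma_Y)+\sum_i\log\big(1+\lambda\sigma_i(J)^2\big)+2\log(1+n).
\]
By $1+x\leq(1+x^{1/3})^3$, Jensen's inequality, and Lemma~\ref{lem:inverse}, the sum has expectation at most $6n\log(1+K\lambda^{1/3})$. The claimed bound thus holds with
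\[
 \rho\Delta/\lambda+3\log(1+K\lambda^{1/3})
\]
in place of $\Psi(\rho\Delta)$. Choose $\lambda=(\rho\Delta)^{3/4}$ if $\rho\Delta\leq1$, and $\lambda=\rho\Delta$ otherwise.
\end{proof}

Now consider Gaussian signaling, using Lemma~\ref{lem:periodic}(ii) with $n'=n$. Put $G=Z/\sqrt{1+\rho}$ and $\kappa=\rho/(1+\rho)$. Then $G$ is standard, and $Y$ is a function of $G$ that does not depend on $\rho$. The residual $X-\kappa Z$ is independent of $Z$ and has real covariance $\frac\kappa2I$. Therefore $X$ has covariance $\frac\kappa2(I+\rho\Sigma_Y)$ given $Y$. Since the Gaussian law maximizes entropy,
\begin{equation}\label{eq:loss}
 n\log(1+\rho)-I(X;Y)=h(X|Y)-h(X|Z)\leq\tfrac12\E\log\det(I+\rho\Sigma_Y).
\end{equation}
It remains to bound the left side of \eqref{eq:Delta}.

\subsection{Sufficiency of twice the Nyquist rate}

\begin{proposition}\label{prop:two}
For all $L\geq2$, $M\geq2$, and $\rho>0$,
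\begin{align}
 I_{M,L}(\rho)&\geq\log(1+\rho)-K\min\{\rho,\rho^{1/4}\}M^{-1/2},\label{eq:fine}\\
 I_{M,L}(\rho)&\geq\log\big(1+\min\{\rho,M^2\}\big)-K.\label{eq:coarse}
\end{align}
\end{proposition}

\begin{proof}
Let $F=\im(\widetilde G\,\overline G)$. At each sampling time, $G$ and $\widetilde G$ lie in the same sector. Hence $|F(t_k)|\leq\frac{2\pi}M|G(t_k)||\widetilde G(t_k)|$, and $\E F(t_k)^2\leq8\pi^2/M^2$. The polynomial $F^2$ has degree at most $2n-2<m$, so its average over the samples equals its average over a period. Thus \eqref{eq:Delta} holds with $\Delta=8\pi^2/M^2$. By \eqref{eq:loss} and Lemma~\ref{lem:logdet}, the rate loss is at most $\Psi(8\pi^2\rho/M^2)$. This gives \eqref{eq:coarse}, and it gives \eqref{eq:fine} for $\rho\geq1$.

Conditioning a Gaussian vector on a convex set does not increase its covariance \cite{BL}, so $\Sigma_Y\preceq I$. For $0\leq x\leq1$, we have $\log(1+\rho x)\leq\rho\log(1+x)/\log2$. The determinant bound at $\rho=1$ therefore gives \eqref{eq:fine} for $\rho\leq1$.
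\end{proof}

\subsection{Sufficiency of seven sectors}

\begin{proposition}\label{prop:seven}
If $M\geq7$, then $I_{M,L}(\rho)\to\log(1+\rho)$ as $L\to\infty$, for every $\rho>0$.
\end{proposition}

\begin{proof}
By \eqref{eq:loss} and Lemma~\ref{lem:logdet}, it suffices to show that the left side of \eqref{eq:Delta} tends to zero along every sequence with $n\to\infty$ and $m/n\to\infty$.

Shift $G$ and $\widetilde G$ by a common independent time, uniform on $[0,n]$, and regard them as entire functions. Each has mean square at most $e^{2\pi|\im z|}$ at $z\in\CC$. By Montel's theorem, the laws of the pairs are tight for locally uniform convergence. Let $(G_\infty,\widetilde G_\infty)$ be a subsequential limit. Each component is a circular Gaussian process with covariance $s_1$. Define the entire function
\[
 F(z)=\frac1{2j}\Big(\widetilde G_\infty(z)\overline{G_\infty(\bar z)}-G_\infty(z)\overline{\widetilde G_\infty(\bar z)}\Big).
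\]
The Gaussian marginals give uniform integrability, so the left side of \eqref{eq:Delta} tends to $\E F(0)^2$ along the subsequence. We show that $F\equiv0$ almost surely.

Before the limit, the value of $G$ or $\widetilde G$ at any time differs from its value at the nearest sample by at most $(\pi n/m)^2$ in mean square. Hence, almost surely, $G_\infty(t)$ and $\widetilde G_\infty(t)$ lie in a common closed sector for every rational $t$. By continuity, this holds for every real $t$. When $G_\infty$ crosses a ray, $\widetilde G_\infty$ must lie in both adjacent closed sectors, and therefore on that ray. So $F$ vanishes at every crossing.

Almost surely, $G_\infty$ avoids the origin and meets the rays transversally. By Rice's formula \cite{CL}, $\im(e^{-j\theta}G_\infty)$ has on average $1/\sqrt3$ zeros per unit time. The real part is independent and symmetric, so half of these zeros belong to the ray at angle $\theta$. The total crossing rate is thus
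\begin{equation}\label{eq:rice}
 \frac{M}{2\sqrt3}.
\end{equation}
A stationary Gaussian process with a spectral density is ergodic \cite{CL}. Hence $F$ almost surely has at least $(M/\sqrt3-o(1))r$ zeros in $[-r,r]$. On the event $F\not\equiv0$, Jensen's formula gives
\begin{equation}\label{eq:jensen}
 \frac1{2\pi}\int_0^{2\pi}\log|F(re^{j\phi})|\,d\phi\geq\Big(\frac M{\sqrt3}-o(1)\Big)r .
\end{equation}

On the other hand, $\E|F(z)|\leq e^{2\pi|\im z|}$. By Fatou's lemma, the circular average of $|F(re^{j\phi})|e^{-2\pi r|\sin\phi|}$ is almost surely bounded along some sequence $r\to\infty$. By concavity of the logarithm, the left side of \eqref{eq:jensen} is at most $4r+O(1)$ along that sequence. Since $7/\sqrt3>4$, the event $F\not\equiv0$ has probability zero.
\end{proof}

\section{Necessary Conditions for Approaching the Shannon Capacity}

Failure to reconstruct the received waveform does not by itself imply a rate loss. For example, the decoder of a good code discards the noise and keeps the message. We therefore first identify a property of convex cells that forces a loss for every input. We then verify this property below the two thresholds.

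\subsection{Rate loss caused by convex cells}\label{sec:convex}

In this subsection, $Z=X+N$ takes values in $\R^d$, with $N\sim\mathcal N(0,I)$ and $\E|X|^2\leq\rho d$. The output $Y$ identifies the cell containing $Z$ in an arbitrary finite partition into convex polyhedra. The $(n,m)$ channel has this form with $d=2n$, once the real and imaginary parts of the coefficients are multiplied by $\sqrt2$.

For $z$ in the interior of a closed cell $\cR$, define
\[
 \cS_z=\{v:z+v\in\cR,\ z-v\in\cR\},\qquad
 \omega(z)=\E\max_{v\in\cS_z}\big(v\cdot\xi-\tfrac12|v|^2\big),
\]
where $\xi\sim\mathcal N(0,I)$. The set $\cS_z$ is convex and symmetric, and $\omega(z)\geq0$ measures how freely $z$ can move within its cell. The next lemma shows that certain such moves have only a second-order cost in relative entropy, however many faces the cell has.

\begin{lemma}\label{lem:move}
Let $P$ be the law $\mathcal N(x,I)$ conditioned on $\cR$. Let $w(z)=az+w_0$, with $a\in\{0,1\}$ and $w_0\in\R^d$, and let $V(z)$ be the point of $\cS_z$ nearest to $w(z)$. If $Z\sim P$ and $0<\epsilon\leq\frac12$, then the law $P_\epsilon$ of $Z+\epsilon V(Z)$ satisfies
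\[
 D(P_\epsilon\|P)\leq\epsilon^2\big(\E|V(Z)|^2+2d\big).
\]
\end{lemma}

\begin{proof}
Write $\cR=\{z:c_i\cdot z\leq b_i\text{ for all }i\}$, and let $B(z)=-\tau\sum_i\log(b_i-c_i\cdot z)$ with $\tau>0$. We first replace $V(z)$ by the minimizer of
\[
 \tfrac12|v|^2-v\cdot w(z)+B(z+v)+B(z-v).
\]
Comparison with $v=0$ and convexity of $B$ give $|V|\leq2|w|$. The minimizer is smooth in $z$ and solves
\begin{equation}\label{eq:stationary}
 V+\nabla B(z+V)-\nabla B(z-V)=az+w_0 .
\end{equation}
With $H_\pm=\nabla^2B(z\pm V)\succeq0$, differentiation gives
\[
 \nabla V=(I+H_++H_-)^{-1}(aI-H_++H_-).
\]
Thus the eigenvalues of $\nabla V$ are real and lie in $[-1,1]$.

The map $z\mapsto z+\epsilon V(z)$ sends the interior of $\cR$ into itself, and it is injective for $|\epsilon|\leq\frac12$. Indeed, suppose that $z_1$ and $z_2$ have the same image, and put $\delta=V(z_1)-V(z_2)$. Then $z_1-z_2=-\epsilon\delta$. Subtract the two instances of \eqref{eq:stationary} and take the inner product with $\delta$. Monotonicity of $\nabla B$ gives $(1+a\epsilon)|\delta|^2\leq0$, so $z_1=z_2$.

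A change of variables now yields
\[
 D(P_\epsilon\|P)=\E\big[\epsilon V\cdot(Z-x)+\tfrac12\epsilon^2|V|^2-\log\det(I+\epsilon\nabla V)\big].
\]
Add the same identity for $-\epsilon$ and use $D(P_{-\epsilon}\|P)\geq0$. This gives
\[
 D(P_\epsilon\|P)\leq\epsilon^2\E|V|^2-d\log(1-\epsilon^2)\leq\epsilon^2\big(\E|V|^2+2d\big).
\]
As $\tau\downarrow0$, the minimizer converges pointwise to the nearest point of $\cS_z$. Dominated convergence and lower semicontinuity of relative entropy complete the proof.
\end{proof}

\begin{proposition}\label{prop:convex}
Fix $\rho>0$ and let $\Gamma=\mathcal N(0,(1+\rho)I)$. If a sequence of inputs and partitions satisfies
\[
 \Lambda:=\tfrac d2\log(1+\rho)-I(X;Y)=o(d),
\]
then $D(P_Z\|\Gamma)=o(d)$ and $\E\,\omega(Z)=o(d)$.
\end{proposition}

\begin{proof}
The power constraint gives $\E D(P_{Z|X}\|\Gamma)\leq\frac d2\log(1+\rho)$. Let $\Gamma_Y$ be $\Gamma$ conditioned on the observed cell. The chain rule and data processing then give
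\begin{equation}\label{eq:chain}
 D(P_Z\|\Gamma)\leq\Lambda,\qquad \E D(P_{Z|X,Y}\|\Gamma_Y)\leq\Lambda .
\end{equation}
This proves the first claim. We prove the second in two steps.

\emph{Step 1: moves along the gradient of the likelihood ratio.}
Condition on $X$ and $Y$, and write $P=P_{Z|X,Y}$. Put $c=X/\kappa$, where $\kappa=\rho/(1+\rho)$. On the cell,
\[
 f(z):=\log\frac{dP}{d\Gamma_Y}(z)=-\frac\kappa2|z-c|^2+\text{const}.
\]
Let $U(z)$ be the point of $\cS_z$ nearest to $z-c$. It satisfies
\begin{equation}\label{eq:proj}
 (z-c-U(z))\cdot(v-U(z))\leq0\qquad\text{for all }v\in\cS_z .
\end{equation}
Put $q(z)=(z-c)\cdot U(z)$. Taking $v=0$ shows that $q\geq|U|^2$. Since $U\cdot v-|U|^2\leq|v|^2/4$, we also have
\begin{equation}\label{eq:q}
 (z-c)\cdot v\leq q(z)+|v|^2/4\qquad\text{for all }v\in\cS_z .
\end{equation}

Let $P_\epsilon$ be the conditional law of $Z+\epsilon U(Z)$. We have $0\leq D(P_\epsilon\|\Gamma_Y)=D(P_\epsilon\|P)+\E_{P_\epsilon}f$. Lemma~\ref{lem:move} therefore gives
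\[
 D(P\|\Gamma_Y)\geq\E_Pf-\E_{P_\epsilon}f-D(P_\epsilon\|P)
 \geq\kappa\epsilon\,\E_Pq-\epsilon^2(\E_Pq+2d).
\]
Average over $X$ and $Y$, and write $\bar q=\E q(Z)$. For $\epsilon\leq\kappa/2$, \eqref{eq:chain} yields $\bar q\leq2\Lambda/(\kappa\epsilon)+4\epsilon d/\kappa$. Since $\epsilon$ is arbitrary, $\bar q=o(d)$.

\emph{Step 2: moves in a random direction.}
Let $\xi\sim\mathcal N(0,I)$ be independent of $(X,Z)$, and let $V$ be the point of $\cS_Z$ nearest to $\xi$. Then $|V|\leq|\xi|$ and $\E\,\omega(Z)\leq\E[V\cdot\xi]$. Fix $0<\epsilon\leq\frac12$ and put
\[
 Z_1=Z+\epsilon V,\qquad U_1=U(Z_1),\qquad \delta=U_1-\epsilon V .
\]
We claim that $\delta$ is small. The points $Z_1\pm\epsilon V$ lie in the cell, so $\epsilon V\in\cS_{Z_1}$. Applying \eqref{eq:proj} at $Z_1$ with $v=\epsilon V$ gives $|\delta|^2\leq(Z-c)\cdot\delta$. Next, the identity
\[
 Z\pm\tfrac12U_1=\tfrac12(Z_1\pm U_1)+\tfrac12(Z-\epsilon V)
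\]
shows that $U_1/2\in\cS_Z$. Averaging this vector with $-\epsilon V/2$ gives $\delta/4\in\cS_Z$. By \eqref{eq:q}, $|\delta|^2\leq4q(Z)+|\delta|^2/16$. Hence $\E|\delta|^2\leq5\bar q=o(d)$.

Let $\widehat\xi=\E[\xi|Z_1,X,Y]$. The relative entropy of any law with respect to $\mathcal N(0,I)$ is at least half the squared norm of its mean. Together with Lemma~\ref{lem:move} for $a=0$, this gives
\[
 \tfrac12\E|\widehat\xi|^2\leq I(\xi;Z_1|X,Y)\leq\E D(P_{Z_1|X,Y,\xi}\|P_{Z|X,Y})\leq3\epsilon^2d .
\]
The vector $U_1$ is a function of $(Z_1,X,Y)$, so
\[
 \epsilon\,\E[V\cdot\xi]=\E[U_1\cdot\widehat\xi\,]-\E[\delta\cdot\xi]
 \leq\epsilon\sqrt{6d}\,\big(\epsilon\sqrt d+\sqrt{5\bar q}\big)+\sqrt{5\bar qd}.
\]
Thus $\limsup\E\,\omega(Z)/d\leq\sqrt6\,\epsilon$. Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

\subsection{Necessity of the two thresholds}

We return to the $(n,m)$ channel. For $0\leq i<n$, let $\mathcal I_i=[i-2,i+2]$, taken modulo $n$.

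\begin{lemma}\label{lem:width}
Let $\cE\subset\cV_n$ be a real subspace of dimension at least $\alpha n$, where $\alpha>0$. Let $\eta_0,\dots,\eta_{n-1}\in(0,1]$ satisfy $\sum_i\log^2\eta_i\leq An$. Suppose that
\begin{equation}\label{eq:contain}
 \{v\in\cE:\ |v(t)|\leq\eta_i\text{ and }|v'(t)|\leq\eta_i\text{ for all }i\text{ and }t\in\mathcal I_i\}\subset\cS_z .
\end{equation}
Then $\omega(z)\geq\alpha'n$, where $\alpha'>0$ depends only on $\alpha$ and $A$.
\end{lemma}

\begin{proof}
Put $c_0=e^{-4\pi}/9$. Let $\mathcal A$ be the set of $v\in\cE$ such that, for all $i$ and all $k\geq0$, the real and imaginary parts of $v^{(k)}(i)$ have modulus at most $c_0\eta_i(2\pi)^k$. Taylor's formula and \eqref{eq:contain} give $\mathcal A\subset\cS_z$.

Under the standard Gaussian law on $\cE$, these real and imaginary parts have variance at most $\pi^{2k}$. By \v Sid\'ak's inequality \cite{Sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With $g\sim\mathcal N(0,1)$, the measure of $\mathcal A$ is therefore at least
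\[
 \prod_{i}\prod_{k\geq0}\PP\{|g|\leq c_0\eta_i2^k\}^2\geq\exp\Big(-K\sum_i(1+\log^2\eta_i)\Big)\geq e^{-K(1+A)n}.
\]
For a large enough $r=r(A)$, the intersection $\mathcal A_1$ of $\mathcal A$ with the ball of radius $r\sqrt n$ has Gaussian measure at least $\frac12e^{-K(1+A)n}$. Its volume in $\cE$ is at least as large.

Urysohn's inequality \cite{Pisier} states that a ball has the least mean width among convex bodies of a given volume. Since $\alpha n\leq\dim\cE\leq2n$, a ball with the volume of $\mathcal A_1$ has radius at least a constant times $\sqrt n$. Hence $\E\max_{v\in\mathcal A_1}v\cdot\xi\geq c_1n$ for some $c_1=c_1(\alpha,A)>0$. Multiplying the maximizer by $\theta=\min\{1,c_1/r^2\}$ gives $\omega(z)\geq\theta c_1n/2$.
\end{proof}

\begin{proposition}\label{prop:converse}
Fix $\rho>0$. The supremum of $C_{M,L}(\rho)$ is strictly less than $\log(1+\rho)$ over each of the following sets:
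\begin{itemize}
\item[(a)] a single pair $(M,L)$;
\item[(b)] all $M\geq2$ and all $L\in[1,L_0]$, where $L_0<2$ is fixed;
\item[(c)] all $M\leq6$ and all $L\geq1$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose otherwise. Lemma~\ref{lem:periodic}(i) then gives a sequence of $(n,m)$ channels, with parameters in the stated set, such that $n\to\infty$, $m\leq Ln$, and $\Lambda=o(n)$. In each case we construct $\cE$ and $\eta_i$, depending on $Z$, with three properties:
\begin{itemize}
\item[1)] the inclusion \eqref{eq:contain} holds almost surely at $z=Z$;
\item[2)] $\E\sum_i\log^2\eta_i=O(n)$;
\item[3)] for a fixed $\alpha>0$, $\PP\{\dim\cE\geq\alpha n\}$ is bounded away from zero for large $n$.
\end{itemize}
By Markov's inequality and Lemma~\ref{lem:width}, $\E\,\omega(Z)/n$ is then bounded away from zero. This contradicts Proposition~\ref{prop:convex}.

\emph{Case (a).} Take $\cE=\cV_n$. Let $2\eta_i$ be the minimum of $1$ and the distances to the rays of the samples $Z(t_k)$ with $t_k\in[i,i+1)$. Properties 1 and 3 are immediate. Conditioning on $X$ gives $\PP\{\eta_i<s\}\leq KMLs$, which implies property 2.

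\emph{Case (b).} Let $\cE$ consist of those $v$ for which each $v(t_k)$ is a real multiple of $Z(t_k)$. Then $\dim\cE\geq2n-m\geq(2-L_0)n$. Let $2\eta_i$ be the minimum of $1$ and the values $|Z(t_k)|$ with $t_k\in[i,i+1)$. The perturbations in \eqref{eq:contain} leave every sampled phase unchanged. Also $\PP\{\eta_i<s\}\leq Ks^2$, so all three properties hold.

\emph{Case (c).} For the ray at angle $\theta$, write $e^{-j\theta}Z=a+ju$. Let $\cE$ consist of those $v$ such that, for every ray, $\im(e^{-j\theta}v(t))=0$ whenever $Z(t)$ lies on that ray. Define
\begin{align*}
 \mu_i&=\min\Big\{1,\ \min_{\mathcal I_i}|Z|,\ \min_\theta\min_{\mathcal I_i}\sqrt{u^2+u'^2}\Big\},\\
 \nu_i&=1+\max_{\mathcal I_i}\big(|Z'|+|Z''|\big),\qquad \eta_i=\frac{\mu_i^2}{20\nu_i}.
\end{align*}

To check property 1, let $v$ belong to the left side of \eqref{eq:contain}, and let $t\in[i,i+1)$ be a sampling time. Almost surely, $Z(t)$ lies on no ray. Suppose that $Z(t)+sv(t)$ lies on the closed ray at angle $\theta$ for some $|s|\leq1$. Then $|u(t)|\leq\eta_i$ and $a(t)\geq-\eta_i$. The definition of $\mu_i$ forces $a(t)\geq\mu_i/2$ and $|u'(t)|\geq\mu_i/2$. Within distance $\mu_i/(4\nu_i)$ of $t$, we therefore have $a>0$ and $|u'|\geq\mu_i/4$. Since $\mu_i^2/(16\nu_i)>\eta_i$, the function $u$ has a zero $t_0$ in this interval. The point $Z(t_0)$ lies on the ray, so $t_0\neq t$. Now $u+s\im(e^{-j\theta}v)$ vanishes at both $t$ and $t_0$, while its derivative has modulus at least $\mu_i/4-\eta_i>0$ between them. This contradicts Rolle's theorem. Hence $Z(t)\pm v(t)$ lie in the sector of $Z(t)$.

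To check property 2, use $\max_{\mathcal I_i}|f|^2\leq K\int_{\mathcal I_i}(|f|^2+|f'|^2)$ to get
\[
 \sum_i\E\nu_i^2\leq K(1+\rho)n .
\]
The planar curves $Z$ and $(u,u')$ are $\nu_i$-Lipschitz on $\mathcal I_i$. Because of the noise, their values at any fixed time have densities bounded by $K$. Let $0<s<1$. If $\mu_i<s$ and $\nu_i\leq s^{-1/2}$, then one of these curves has modulus less than $2s$ at some point of a fixed grid of mesh $s^{3/2}$. Consequently,
\[
 \PP\{\mu_i<s\}\leq Ks^{-3/2}s^2+s\,\E\nu_i^2 .
\]
Summing over $i$ and integrating these tail bounds gives property 2.

To check property 3, let $H$ be the number of times in a period at which $Z$ lies on a ray. Then $\dim\cE\geq2n-H$. By Proposition~\ref{prop:convex}, $D(P_Z\|\Gamma)=o(n)$. Talagrand's inequality \cite{Talagrand} bounds the squared Wasserstein distance between $P_Z$ and $\Gamma$ by $2(1+\rho)D(P_Z\|\Gamma)$. So $Z$ can be coupled with $Z_0\sim\Gamma$ such that $\E\|Z-Z_0\|^2=o(n)$, and hence $\E\|Z'-Z_0'\|^2=o(n)$.

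Let $\tau$ be independent and uniform on $[0,n]$. It follows that $(Z(\tau),Z'(\tau))$ converges in law to a pair of independent circular Gaussians with variances $1+\rho$ and $(1+\rho)\pi^2/3$. The variables $N(\tau)$ and $N'(\tau)$ are circular Gaussians, independent of each other and of $(X,\tau)$, with variances $1$ and $\pi^2(1-n^{-2})/3$. Dividing characteristic functions shows that $(X(\tau),X'(\tau))$ converges in law to an independent circular Gaussian pair with variances $\rho$ and $\rho\pi^2/3$.

By the Kac--Rice formula conditioned on $X$, the positive real axis contributes $\E\,\psi_n(X(\tau),X'(\tau))$ to $\E H/n$, where
\[
 \psi_n(x,x_1)=\frac{e^{-(\im x)^2}}{\sqrt\pi}\;\PP\{\re(x+N(0))>0\}\;\E\big|\im(x_1+N'(0))\big| .
\]
These functions are continuous, converge uniformly as $n\to\infty$, and are bounded by $K(1+|x_1|)$. Moreover, $\E|X'(\tau)|^2\leq\pi^2\rho$. The contribution thus converges to its value for a Gaussian input. The other rays are treated by rotation. By \eqref{eq:rice},
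\[
 \limsup\frac{\E H}n\leq\frac{6}{2\sqrt3}=\sqrt3 .
\]
Markov's inequality gives $\PP\{H\leq1.9n\}\geq0.08$ for large $n$. This is property 3 with $\alpha=0.1$.
\end{proof}

The achievability and converse results meet, which gives the main theorem.

\begin{theorem}\label{thm:main}
For the channel \eqref{eq:channel} and every $\rho>0$, the following hold.
\begin{itemize}
\item[(i)] For fixed $L\geq1$, $\lim_{M\to\infty}C_{M,L}(\rho)=\log(1+\rho)$ if and only if $L\geq2$.
\item[(ii)] For fixed $M\geq2$, $\lim_{L\to\infty}C_{M,L}(\rho)=\log(1+\rho)$ if and only if $M\geq7$.
\item[(iii)] For every finite pair $(M,L)$, $C_{M,L}(\rho)<\log(1+\rho)$.
\end{itemize}
Gaussian signaling attains both lossless limits. For $L\geq2$, its loss is at most $K\min\{\rho,\rho^{1/4}\}M^{-1/2}$.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:two}, \ref{prop:seven}, and \ref{prop:converse}.
\end{proof}

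\section{Capacity between the Nyquist Rate and Twice the Nyquist Rate}

We next describe how the capacity grows as $L$ increases from $1$, the setting of \cite{BZE}, to $2$.

\begin{proposition}\label{prop:lower}
If $1\leq L\leq2$ and $\rho\geq1$, then $C_{M,L}(\rho)\geq\frac L2\log\min\{\rho,M^2\}-K$.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:periodic}(ii) with $\beta=L/2$, taking $n'$ to be the largest odd integer not exceeding $m/2$. Write the input as $\sqrt\rho\,G$. After rescaling time, $G$ is standard in $\cV_{n'}$. Let $(\widetilde G,\widetilde N)$ be a conditionally independent copy of $(G,N)$ given $Y$.

At each sample, $G+N/\sqrt\rho$ and $\widetilde G+\widetilde N/\sqrt\rho$ lie in the same sector. Expanding the product of one with the conjugate of the other, and using the Cauchy--Schwarz inequality, we find that $\im(\widetilde G\,\overline G)$ has mean square at most $\Delta=K/\min\{\rho,M^2\}$ at each sample. Since $m\geq2n'$, condition \eqref{eq:Delta} follows as in Proposition~\ref{prop:two}. The Gaussian entropy bound gives
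\[
 I(G;Y)\geq-\tfrac12\E\log\det\Sigma_Y\geq n'\log\frac1\Delta-\tfrac12\E\log\det(I+\Sigma_Y/\Delta).
\]
By Lemma~\ref{lem:logdet}, with $1/\Delta$ in place of $\rho$, the subtracted term is at most $Kn'+o(n')$. Divide by $T$ to conclude.
\end{proof}

\begin{proposition}\label{prop:upper}
If $1\leq L\leq2$, then $C_{M,L}(\rho)\leq\frac L2\log(1+\rho)+K$ for all $M$ and $\rho$.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:periodic}(i) and the real coordinates of Section~\ref{sec:convex}. For large $T$, we have $m\leq2n-1$. Let $\phi\in[0,\pi)^m$ be the vector of exact sampled phases modulo $\pi$. The output is determined by $\phi$ and $m$ signs, so $I(X;Y)\leq I(X;\phi)+m\log2$.

Define $r_k(v)=\re(e^{-j\phi_k}v(t_k))$ and $(A_\phi v)_k=\im(e^{-j\phi_k}v(t_k))$. The differential of the map $Z\mapsto\phi$ is $\operatorname{diag}(1/r_k(Z))A_\phi$. By Lemma~\ref{lem:inverse}, for almost every $Z$ the map $v\mapsto\im(v\overline Z)$ has kernel $\R Z$, so it is onto $\mathcal F_n$. Elements of $\mathcal F_n$ can interpolate any $m\leq2n-1$ real values. Hence $A_\phi$ almost surely has rank $m$. By the coarea formula, if $Z$ has density $f$, then $\phi$ has density
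\[
 \det(A_\phi A_\phi^{\mathsf T})^{-1/2}\int_{\ker A_\phi}f(v)\Phi(v)\,dv,\qquad \Phi(v)=\prod_k|r_k(v)| .
\]
Let $p_x$ and $p_{\rm ref}$ be these densities for $Z\sim\mathcal N(x,I)$ and $Z\sim\mathcal N(0,\sigma^2I)$, where $\sigma^2=4(1+\rho)$. Let $\Pi_\phi$ be the projection onto $\ker A_\phi$, and let $\xi\sim\mathcal N(0,I)$. Then
\begin{equation}\label{eq:ratio}
 \frac{p_x(\phi)}{p_{\rm ref}(\phi)}\leq\sigma^m\,\frac{\E\,\Phi(\Pi_\phi(x+\xi))}{\E\,\Phi(\sigma\Pi_\phi\xi)} .
\end{equation}

For $w\in\ker A_\phi$, a Gaussian shift and Jensen's inequality give
\[
 \E\,\Phi(\sigma\Pi_\phi\xi)\geq\exp\Big(\E\log\Phi(w+\sigma\Pi_\phi\xi)-\frac{|w|^2}{2\sigma^2}\Big)
 \geq\Phi(w)\,e^{-Km-|w|^2/(2\sigma^2)} .
\]
The last step uses $\inf_{s\in\R}\E\log|1+sg|>-\infty$ for $g\sim\mathcal N(0,1)$. Apply this bound to each value $w=\Pi_\phi(x+\xi)$ in the numerator of \eqref{eq:ratio}. We have $|w|^2\leq2|x|^2+2|\xi|^2$ and $\E e^{|\xi|^2/4}=2^n$. So \eqref{eq:ratio} is at most $\sigma^m2^ne^{Km+|x|^2/\sigma^2}$. It follows that
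\[
 I(X;\phi)\leq\E D(p_X\|p_{\rm ref})\leq\tfrac m2\log(1+\rho)+Kn . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gap}
There is an absolute constant $K$ such that, for all $1\leq L\leq2$, $M\geq2$, and $\rho>0$,
\[
 \Big|C_{M,L}(\rho)-\frac L2\log\big(1+\min\{\rho,M^2\}\big)\Big|\leq K .
\]
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:lower} and \ref{prop:upper} with $0\leq C_{M,L}(\rho)\leq L\log M$.
\end{proof}

At $L=2$, a $b$-bit phase quantizer emits $2b$ bits per Nyquist interval. No ADC with this bit rate can support more than $\min\{\log(1+\rho),2b\log2\}$ nats. By \eqref{eq:coarse}, the phase quantizer comes within a constant of this bound at every SNR, without any adjustment to the received power.

\section{Outage Probability of Rayleigh Channel with Oversampled Phase-Quantized Output}

Suppose that the input has power $\SNR$ and is multiplied by a quasi-static gain $g\sim\mathcal{CN}(0,1)$, known only at the receiver. As in \cite{BZE}, an outage occurs when the mutual information rate given $g$ is below the target rate $R$. For PSK and Nyquist sampling, the numerical results in \cite{BZE} show the outage exponent dropping from $1$ to $\frac12$ once $R$ exceeds a threshold below $\log M$. The drop is caused by unfavorable channel phases. Gaussian signaling is circularly symmetric, so its rate $I_{M,L}(|g|^2\SNR)$ does not depend on $\angle g$.

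\begin{theorem}\label{thm:outage}
Fix $R>0$. With Gaussian signaling,
\[
 P_{\rm out}(\SNR)=1-\exp\big(-\gamma_{M,L}(R)/\SNR\big),
\]
where $\gamma_{M,L}(R)\in[e^R-1,\infty]$ does not depend on $\SNR$. If $L\geq2$ and $R\leq2\log M-K$, then $\gamma_{M,L}(R)\leq e^{R+K}$ and the outage exponent is $1$. Moreover, $\gamma_{M,L}(R)$ tends to the unquantized value $e^R-1$ as $M\to\infty$ with $L\geq2$, and as $L\to\infty$ with $M\geq7$ fixed.
\end{theorem}

\begin{proof}
In the periodic channel, $Y$ is a fixed function of $G=Z/\sqrt{1+\rho}$. We can write $X/\sqrt\rho=\sqrt\kappa\,G+\sqrt{1-\kappa}\,G_1$, where $G_1$ is standard and independent of $G$. Decreasing $\rho$ degrades this observation of $G$. By data processing, $I_{M,L}$ is nondecreasing in $\rho$.

Put $\gamma_{M,L}(R)=\inf\{\rho:I_{M,L}(\rho)\geq R\}$. The formula for $P_{\rm out}$ follows because $|g|^2$ is exponential. The upper bound follows from \eqref{eq:coarse} at $\rho=e^{R+K}$. The limits follow from Propositions~\ref{prop:two} and \ref{prop:seven}, applied at each $\rho>e^R-1$.
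\end{proof}

\section{Conclusion}

We determined when a receiver with an ideal low-pass filter and $M$ equal phase sectors approaches the capacity of the unquantized AWGN channel. Fine phase quantization requires sampling at twice the Nyquist rate or more, and fast sampling requires seven sectors or more. Both thresholds hold at every SNR. We also found the capacity to within an absolute constant for $1\leq L\leq2$, and showed that the unquantized Rayleigh outage probability is recovered in both lossless limits.

Several quantitative questions remain. We have not evaluated the absolute constants or the gaps in Proposition~\ref{prop:converse}. We do not claim that the rate $M^{-1/2}$ in \eqref{eq:fine} is optimal, and Proposition~\ref{prop:seven} gives no rate of convergence in $L$. The threshold of seven sectors comes from the crossing rate \eqref{eq:rice}, so it may change with the receive filter. Efficient detectors that approach these rates are also left for future work.

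\end{document}
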